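# Approximation and Compression in MAX SNP and MAX NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a randomized polynomial-time algorithm must send to an all-powerful oracle in order to find a solution within a factor $1-\varepsilon$ of the optimum. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we determine the exponent for the basic problems of MAX SNP and MAX NP, when $\varepsilon$ is a fixed inverse power of the size and constraints may be repeated. For MAX CUT on $n$ nodes the answer is $n/\varepsilon^2$, for $\varepsilon\ge n^{-1/2}$. Thus no encoding, and no amount of interaction, improves polynomially on random sampling. For MAX GSAT($B$) it is $n/\varepsilon^{B+1}$ with $n$ variables and $\varepsilon\ge1/n$, and $m/\varepsilon^{B}$ with $m$ clauses and $\varepsilon\ge1/m$. The lower bounds rest on a direct sum theorem for compression. Under the same assumption, the problems MAX GSAT($B$) form a strict hierarchy even under L-reductions that may lose an additional $OPT^{1-\gamma}$, for any fixed $\gamma>0$.

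## 1. Introduction and Definitions

Papadimitriou and Yannakakis [PY] introduced the classes MAX SNP and MAX NP. They proved that MAX 2SAT, MAX 3SAT and MAX CUT are complete for the first class under L-reductions, and that each problem of the second L-reduces to MAX GSAT($B$) for some $B$. In MAX GSAT($B$), with $B\ge1$, a *clause* is a disjunction of any number of *terms*, and a term is a conjunction of at most $B$ literals. We wish to satisfy as many clauses as possible. The case $B=1$ is MAX SAT.

A reduction of this kind hands to a solver enough information to recover a nearly optimal solution. How much information is that? Two ways to economize are known. One may sample $O(n/\varepsilon^2)$ of the constraints. One may also shorten long disjunctions, as Crescenzi and Trevisan [CT] did to prove MAX 3SAT complete for MAX NP under a more liberal reducibility. For MAX SAT the two together give about $n/\varepsilon^3$ bits, as in the streaming algorithm of Vu [V].

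The known lower bounds answer different questions. A sketch that approximates *all* cuts of a graph needs $\Omega(n/\varepsilon^2)$ bits [ACK, CKST]. We want only one good cut, and if P = NP we need send nothing, so the obstacle must be computational. Computational lower bounds are known for *exact* compression [FS, DvM, Dr], with tight exponents for constraints of bounded arity [DvM, JW]. Exact kernels of polynomial size exist throughout MAX NP [K]. Approximate kernels were introduced in [LPRS], and an interactive version in [FLL]. We know of no earlier result that determines their dependence on $\varepsilon$ for the problems above.

We use the oracle model of [DvM]. A *protocol* is a randomized polynomial-time algorithm that may send nonempty messages to an oracle. Each reply is an arbitrary fixed function of the messages sent so far. The *cost* is the maximum total number of bits sent; replies are free. A protocol has *error* $\varepsilon$ if, on every instance, it outputs with probability at least $2/3$ a solution of value at least $(1-\varepsilon)OPT$. It is given a bound $N$ on the size of the instance, and its time may be polynomial in the input length, $N$ and $1/\varepsilon$. An approximate kernel yields a protocol with one message.

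Repeated clauses and parallel edges are allowed throughout. We treat three cases.

| Case | Problem | Size is the number of | $a$ | $h$ |
|---|---|---|---|---|
| (a) | MAX GSAT($B$) | clauses | $B$ | $1$ |
| (b) | MAX GSAT($B$) | variables | $B+1$ | $1$ |
| (c) | MAX $k$SAT ($k\ge2$), MAX CUT ($k=2$) | variables or nodes | $2$ | $(k-1)/2$ |

In each case, one message of about $N/\varepsilon^a$ bits suffices (Theorem 1). In particular, about $n/\varepsilon^2$ bits suffice for MAX SAT. For $\varepsilon=N^{-\gamma}$ with $0<\gamma\le h$, no protocol does polynomially better unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 3).

The lower bounds face two difficulties. First, a nearly optimal solution can ignore any small part of an instance. We therefore store data in the instance so that misreading even one bit is expensive. Second, this produces a small instance, and we need many copies of it. We must show that the copies cannot be compressed together, even if a fraction of them may go unsolved. This is the direct sum theorem (Theorem 2).

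We shall use three published results.

**PROPOSITION 1** [GS]. *Fix $\zeta>0$. For every circuit $V(x,\sigma)$ and every $K>0$, there is a nondeterministic circuit, of size polynomial in that of $V$, that accepts every $x$ with at least $K$ accepted strings $\sigma$ and rejects every $x$ with fewer than $(1-\zeta)K$.*

This is the set lower bound protocol, amplified and with its coins fixed.

**PROPOSITION 2** [Di, BS]. *From a satisfiable circuit of size $S$ with inputs $v$, one can construct in polynomial time a formula $\Psi(v,u)$ with $S\operatorname{polylog}S$ clauses of at most three literals, such that:*

- *every accepted $v$ extends to a satisfying assignment of $\Psi$;*
- *if $v$ is at Hamming distance $D$ from the set of accepted inputs, every $(v,u)$ violates at least $D$ clauses.*

This is Dinur's assignment tester of quasilinear size, whose rejection probability is at least a constant times the relative distance. Writing its constraints as clauses and repeating them gives the stated form.

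**PROPOSITION 3** [S]. *There are binary codes of constant rate and constant relative distance whose encoding circuits have linear size and can be constructed in polynomial time.*

## 2. Tight Bounds

Constants may depend on $B$ and $k$. We discard contradictory terms, terms repeated within a clause, and unsatisfiable clauses. A random assignment then shows that $OPT$ is at least a constant fraction of the number of constraints.

We begin by shortening clauses. The lemma is a quantitative form of the idea of [CT], proved by the robust sunflower method [R, GMR]. Write $x_p$ for the result of flipping each bit of $x$ independently with probability $p$.

**LEMMA 1.** *Given a clause $C$ of MAX GSAT($B$) and $0<p\le1/2$, one can find in polynomial time such a clause $C^p$, possibly the constant true, with $O((p^{-1}\log p^{-1})^B)$ terms, so that for every $x$*
$$C(x)\le C^p(x)\le \Pr[C(x_p)=1]+(B+1)p .$$

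*Proof.* Let $r=\lceil 2\cdot4^Bp^{-1}\ln p^{-1}\rceil$, and view terms as sets of literals. For each $b\le B$ separately, scan the terms of size $b$. Call a set $K$ with $|K|<b$ *full* if it lies in $r^{b-|K|}$ of the terms kept so far. Keep a term unless it contains a full set. No set $K$ ever lies in more than $r^{b-|K|}$ kept terms. Taking $K$ empty, we see that at most $r^b$ terms are kept.

Let $C^p$ be the disjunction of all kept terms and all full sets. It has $O(r^B)$ terms. Every term of $C$ contains one of them, which gives the first inequality.

Suppose $x$ satisfies a term $K$ of $C^p$. Then $x_p$ satisfies $K$ with probability at least $1-Bp$, and we are done if $K$ is a kept term. Otherwise $K$ is full. Removing $K$ from the kept terms that contain it leaves $r^j$ *petals* of size $j=b-|K|$, and each set $D$ lies in at most $r^{j-|D|}$ petals. It suffices to show that $x_p$ satisfies some petal with probability at least $1-p$.

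Choose one literal of each variable so that at least $2^{-j}r^j$ petals use only chosen literals; a random choice does this on average. Retain only these petals. The chosen literals are true independently with probability at least $p$, and by monotonicity we may assume it is exactly $p$. The expected number of true petals is $\mu\ge2^{-j}(pr)^j$. Summing over ordered pairs of intersecting petals, equal pairs included,
$$\bar\Delta=\sum p^{|A\cup A'|}\le\mu\,2^j(pr)^{j-1}.$$
By Janson's inequality [J], the probability that no petal is true is at most $\exp(-\mu^2/2\bar\Delta)\le\exp(-pr/(2\cdot4^j))\le p$. ∎

**THEOREM 1.** *In each of the cases* (a)–(c), *and for $0<\varepsilon\le1/2$, there is a protocol with one message, error $\varepsilon$, and cost $N\varepsilon^{-a}\operatorname{polylog}(N/\varepsilon)$.*

*Proof.* We measure values as fractions of the number of constraints. It suffices to achieve additive error $O(\varepsilon)$, with $\varepsilon=2^{-J}$.

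(a) Replace every clause $C$ by $C^\varepsilon$, renumber the variables that remain, and send the result. The oracle returns an optimal assignment $x$, which we extend arbitrarily. Output $x_\varepsilon$. By Lemma 1, its expected value is at least $OPT-(B+1)\varepsilon$. By Markov's inequality, it loses $O(\varepsilon)$ with probability $9/10$. The same holds if $x$ is only within $2\varepsilon$ of optimal for the shortened instance.

(b) By the last remark, we may start from the shortened instance and seek an assignment within $2\varepsilon$ of its optimum. Let $f(x)$ be its value, $f^*$ its optimum, and $\Delta(x)=f^*-f(x)$. We sample at several levels of accuracy, as in multilevel Monte Carlo [G].

For a clause $C$ of this instance, let $C_0\equiv1$ and $C_J=C$. For $0<j<J$, let $C_j=C^p$ with $p=2^{-j}$. By Lemma 1, $C_j\ge C$, and the average of $C_j(x)$ over all clauses is at most $f^*+(B+1)2^{-j}$. Hence, for a random clause,
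$$\mathbf E\,|C_j(x)-C_{j-1}(x)|\le2\Delta(x)+3(B+1)2^{-j}.\tag{1}$$
The difference takes values in $\{0,\pm1\}$, so (1) also bounds its variance.

For each $j=1,\dots,J$, sample $q_j=\lceil cJ^2(N+J)2^{-j}\varepsilon^{-2}\rceil$ clauses independently, where $c$ is a large constant. Send the pairs $(C_j,C_{j-1})$. Let $F(x)$ be $1$ plus the sum over $j$ of the sample means of $C_j(x)-C_{j-1}(x)$. Its expectation is $f(x)$.

Fix $x$ and $j$, and put $\theta=(\varepsilon+\Delta(x))/2J$. Both $\theta$ and the right side of (1) are $O(2^{-j}\varepsilon^{-1}(\varepsilon+\Delta(x)))$. By Bernstein's inequality, the $j$th mean deviates by more than $\theta$ with probability at most
$$2\exp(-\Omega(q_j2^j\varepsilon^2/J^2))\le2\exp(-\Omega(c(N+J))).$$
Thus, with probability $9/10$, we have $|F(x)-f(x)|\le(\varepsilon+\Delta(x))/2$ for all $x$. The oracle returns a maximizer $x$ of $F$. Then
$$f^*-\varepsilon/2\le F(x)\le f^*+\varepsilon/2-\Delta(x)/2,$$
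so $\Delta(x)\le2\varepsilon$. Up to logarithmic factors, the cost is $\sum_jq_j2^{jB}$, which is $N\varepsilon^{-B-1}$.

(c) Send $O(N/\varepsilon^2)$ random constraints. By Hoeffding's inequality, with probability $9/10$ they estimate the values of all $2^N$ assignments within $\varepsilon$. ∎

### A Direct Sum Theorem

Regard each string of length $s$ as a formula on at most $s$ variables, with malformed strings unsatisfiable. A protocol *solves* a formula of its input if it outputs a satisfying assignment for it.

**THEOREM 2.** *Let $M=M(s)$ be polynomially bounded, let $0<p(s)\le1/2$, and let $c>0$ be a constant. Consider a protocol of cost $o(M)$ whose input is $M$ formulas of length $s$. Suppose that for all large $s$, and every distribution that gives the satisfiable formulas total probability $p$, it solves in expectation at least $cpM$ of $M$ independent samples. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

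The use of information and minimax follows Drucker [Dr]; see also [De]. Here the input may contain many satisfiable formulas, and the transcript alone need not reveal which. We therefore count the runs that produce a given transcript and also fail on a given formula.

*Proof.* Fix a large $s$. Let $Y$ and $U$ be any distributions on the satisfiable and the unsatisfiable formulas, respectively. We first construct a nondeterministic circuit $A$, of size bounded by a polynomial independent of $Y$ and $U$, such that
$$\Pr_{x\sim U}[A(x)=1]-\Pr_{x\sim Y}[A(x)=1]\ge c/2.\tag{2}$$

Let $\mathcal D=pY+(1-p)U$. Draw formulas $Z_{i,0},Z_{i,1}$, for $i\le M$, independently from $\mathcal D$. Draw a uniform $\sigma\in\{0,1\}^M$, and coins $r$. Let $\Pi$ be the transcript of the protocol on $(Z_{i,\sigma_i})_{i\le M}$. The messages determine the replies, so there are $2^{o(M)}$ possible transcripts. Since the $\sigma_i$ are independent,
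$$\sum_i I(\sigma_i;\Pi\mid Z,r)\le H(\Pi)=o(M).\tag{3}$$

A *context* $\omega$ consists of a uniform index $i$, the coins $r$, and the pairs $Z_{j,0},Z_{j,1}$ for $j\ne i$. Let $P_{\omega,x}$ be the distribution of the transcript when $x$ is placed in position $i$ and the other bits of $\sigma$ are random. By (3) and Pinsker's inequality, the expected statistical distance between $P_{\omega,x}$ and $P_{\omega,x'}$ is $o(1)$ for independent $x,x'\sim\mathcal D$. Since $1-p\ge1/2$, this remains true for $x\sim U$ and $x'\sim\mathcal D$.

Let $Q_{\omega,x}(\pi)$ be the probability, in the same experiment, that the transcript is $\pi$ and position $i$ is not solved. For unsatisfiable $x$ we have $Q_{\omega,x}=P_{\omega,x}$. By hypothesis,
$$\mathbf E_{\omega,\,x\sim Y}\sum_\pi Q_{\omega,x}(\pi)\le1-c .$$
If the replies in $\pi$ are those of the oracle, the event defining $Q_{\omega,x}(\pi)$ can be checked by a polynomial-size circuit in $x$ and $\sigma$. The circuit runs the protocol with these replies, compares its messages with those in $\pi$, and tests its output.

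Now choose at random $\omega$, $x'\sim\mathcal D$, $\pi\sim P_{\omega,x'}$, and a uniform $\theta\in(0,1]$. By Proposition 1, there is a nondeterministic circuit $A$ that

- accepts $x$ if $Q_{\omega,x}(\pi)\ge\theta P_{\omega,x'}(\pi)$;
- rejects $x$ if $Q_{\omega,x}(\pi)<(1-c/4)\,\theta P_{\omega,x'}(\pi)$.

For $x\sim U$, the probability of acceptance is at least
$$\mathbf E\sum_\pi\min\{P_{\omega,x}(\pi),P_{\omega,x'}(\pi)\}=1-o(1).$$
For $x\sim Y$, it is at most
$$\mathbf E\sum_\pi\frac{Q_{\omega,x}(\pi)}{1-c/4}\le\frac{1-c}{1-c/4}\le1-\frac{3c}4 .$$
Hence some choice of $A$ satisfies (2).

Consider the game in which one player picks a nondeterministic circuit $A$ of this size, the other picks an unsatisfiable $u$ and a satisfiable $y$, and the payoff is $A(u)-A(y)$. By (2) and the minimax theorem, some distribution on circuits has expected payoff at least $c/2$ against every pair. A sample of $O(s/c^2)$ circuits estimates all $2^s$ acceptance probabilities within $c/8$. A threshold on the number of accepting circuits therefore recognizes exactly the unsatisfiable formulas. Thresholds are monotone, so the result is again a nondeterministic circuit of polynomial size. ∎

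### Lower Bounds

We now pack many formulas into one instance, called a *block*. Put $e=ah+1$. Thus $e$ is $B+1$, $B+2$ and $k$ in the three cases.

**LEMMA 2.** *Let $T\ge2$ be a power of two with $T\le s^C$, where $C$ is a constant and $s$ is large. In each of the cases* (a)–(c) *there are a number $\Gamma>0$ and a randomized polynomial-time algorithm that takes $T^e$ formulas of length $s$ and reports failure with probability $2^{-\Omega(s)}$. Otherwise it produces an instance such that:*

(i) *its size is at most $Ts^{O(1)}$;*

(ii) *it has at most $\Gamma T^hs^{O(1)}$ constraints;*

(iii) *if one of the formulas is satisfiable, then from any solution of value greater than $OPT-\Gamma$ we can solve one of them in polynomial time.*

*The exponents in $s^{O(1)}$ do not depend on $C$.*

*Proof.* Let $(d,q)$ be $(B+1,1)$, $(B+1,T)$ and $(k-1,T)$ in the three cases, so that $T^e=T^dq$. Divide the formulas into *records* of $q$ formulas each, indexed by *addresses* $\alpha\in[T]^d$. Include in each record an independent random sign.

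To encode a record, apply the code of Proposition 3 to its formulas, writing bits as $\pm1$. Append as many $+1$'s as the codeword has bits, and multiply the whole word by the sign. The words have length $\ell=\Theta(qs)$. Distinct records have words at distance $\Omega(\ell)$, which is at least $q$ for large $s$. Let $w_\alpha$ be the word of record $\alpha$.

The main variables $v$ describe the following:

- an address $\alpha$, and *selectors* $y^1,\dots,y^d$ of $T$ bits each;
- a claimed record, and a word $x$ of length $\ell$;
- $q$ copies of a flag bit and of a string $z$ of length $s$.

Call $v$ *valid* if each $y^j$ represents $\alpha_j$ in the way specified below, $x$ encodes the claimed record, the copies agree, and, if the flag is set, $z$ satisfies a formula of the claimed record. Validity does not depend on the input formulas. It is checked by a circuit of size $Ts^{O(1)}$, to which we apply Proposition 2 to obtain $\Psi(v,u)$.

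The input enters through a *lookup function* $g(v)$. In each case we shall find $g$, a number $g_0$, and integers $\kappa\ge\lambda\ge1$ such that, for every valid $v^*$ with address $\alpha$ and word $x$, and every $v$,
$$g(v^*)=g_0-\lambda\operatorname{dist}(x,w_\alpha),\qquad g(v)\le g(v^*)+\kappa\operatorname{dist}(v,v^*).\tag{4}$$
We take $\Gamma=\lambda q$ and maximize
$$G(v,u)=g(v)+\lambda\cdot\#\{\text{flags set}\}-2(\kappa+\lambda)\cdot\#\{\text{violated clauses of }\Psi\}.$$

Let us check that (4) implies (iii) for $G$. For valid $v^*$, write $G(v^*)$ for its value when $\Psi$ is satisfied. A wrong record loses at least $\lambda q$. Hence $G(v^*)=g_0+\Gamma$ if the claimed record is record $\alpha$ and the flag is set, and $G(v^*)\le g_0$ otherwise. Given any $(v,u)$, let $v^*$ be a nearest valid assignment, at distance $D$. Then
$$G(v,u)\le G(v^*)-(\kappa+\lambda)D\le G(v^*)-2\lambda D .$$
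So, if some formula is satisfiable, the optimum is $g_0+\Gamma$. If $G(v,u)>g_0$, then the string $z$ of $v^*$ satisfies an input formula, and $D<q/2$. We recover $z$ by a majority vote over its copies in $v$.

It remains to construct $g$ and to express $G$ by constraints.

(a, b) Let $y^j$ represent $\alpha_j$ by having its only true bit in position $\alpha_j$. Such addressing by coordinates is familiar from exact lower bounds [DM]. For each $j\in[T]$, $i\in[\ell]$ and $b=\pm1$, form the clause
$$\neg y^{d}_j\ \vee\ (x_i\ne b)\ \vee\bigvee_{\alpha:\ \alpha_d=j,\ w_\alpha(i)=b}\ (y^1_{\alpha_1}\wedge\dots\wedge y^B_{\alpha_B}).$$
Let $g$ count the satisfied clauses, and let $g_0=2T\ell$. A valid assignment violates exactly $\operatorname{dist}(x,w_\alpha)\le\ell$ of them. Since $g\le g_0$ everywhere, (4) holds with $\lambda=1$ and $\kappa=\ell$.

Add a unit clause for each flag, and $2(\ell+1)$ copies of $\Psi$. The number of satisfied clauses is now $G$ plus a constant. There are $Ts^{O(1)}$ variables and $qTs^{O(1)}$ clauses, and $\Gamma=q$. This gives (i) and (ii) in both cases.

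(c) Let $H_1,\dots,H_T\in\{\pm1\}^T$ be the rows of the Walsh–Hadamard matrix. Let $y^j$ represent $\alpha_j$ by being equal to $H_{\alpha_j}$. We superpose all the records, as in a correlation matrix memory [Ko]:
$$g=\sum_\alpha\langle w_\alpha,x\rangle\prod_{j=1}^d\langle H_{\alpha_j},y^j\rangle .$$
Put $R=T^d$. By orthogonality, a valid assignment has $g=R\langle w_\alpha,x\rangle$. So the first part of (4) holds with $g_0=R\ell$ and $\lambda=2R$.

The polynomial $g$ has at most $\ell R$ monomials, all of degree $k$. Each coefficient is a sum of $R$ independent random signs. It exceeds $\sqrt{sR}$ in absolute value with probability at most $2\exp(-s/2)$. We report failure if any coefficient does. Each variable occurs in $O(sR)$ monomials, so the second part of (4) holds with $\kappa=O((sR)^{3/2})$.

Apply the gadget of [GJS] to each three-literal clause of $\Psi$. It has one new variable and ten clauses of at most two literals. The best value of the new variable satisfies seven of them if the original clause is true, and six otherwise. Thus $4G$ is, up to a constant, the maximum over the new variables of an integer polynomial $P$ of degree at most $k$ in $Ts^{O(1)}$ variables. The absolute values of its coefficients sum to at most $TR^{3/2}s^{O(1)}$. Since $\Gamma=2RT$ and $\sqrt R=T^h$, this sum is at most $\Gamma T^hs^{O(1)}$.

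For MAX $k$SAT, replace a monomial of degree $j$ and coefficient $c$ by $|c|$ copies of the $2^{j-1}$ clauses that express the corresponding parity condition. The number of satisfied clauses is $P/2$ plus a constant.

For MAX CUT, first multiply the linear terms of $P$ by a new variable. Create two nodes $\xi,\xi'$ for each variable $\xi$. A monomial $c\,\xi\chi$ gives $|c|$ edges $(\xi,\chi)$ if $c<0$, and $c$ edges $(\xi',\chi)$ if $c>0$. Then join $\xi'$ to $\xi$ by as many edges as $\xi'$ already has. Moving $\xi'$ to the side opposite $\xi$ never decreases a cut. After these moves, and with the sides named so that the new variable is $+1$, the cut has size $P/2$ plus a constant.

Both translations preserve (i)–(iii). ∎

**THEOREM 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\eta>0$ and $\gamma>0$. There is no protocol with error $N^{-\gamma}$ and*

(a) *cost $O(N^{1+B\gamma-\eta})$ for MAX GSAT($B$) with at most $N$ clauses, if $\gamma\le1$;*

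(b) *cost $O(N^{1+(B+1)\gamma-\eta})$ for MAX GSAT($B$) with at most $N$ variables, if $\gamma\le1$;*

(c) *cost $O(N^{1+2\gamma-\eta})$ for MAX $k$SAT with at most $N$ variables, if $\gamma\le(k-1)/2$, or for MAX CUT on multigraphs with at most $N$ nodes, if $\gamma\le1/2$.*

*Proof.* Suppose there is such a protocol. By decreasing $\gamma$ and $\eta$ slightly, we may assume that $\gamma$ is rational. Put $\tau=\gamma/h\le1$, and fix a rational $\zeta$ with $0<\zeta<\min(\tau,\eta/e)$. Let $N=s^C$ for a large integer $C$. Let $T$ be the largest power of two not exceeding $N^{\tau-\zeta}$, and put
$$W=\lfloor N^{1-\tau}\rfloor,\qquad M=WT^e,\qquad p=T^{-e}.$$
Since $(e-1)\tau=a\gamma$, we have $M=\Omega(N^{1+a\gamma-e\zeta})$. The cost of the protocol is therefore $o(M)$.

Given $M$ formulas, form $W$ blocks on disjoint variables by Lemma 2, and give up if a construction fails. For large $C$, their union has size at most $N^{1-\zeta}s^{O(1)}\le N$. Run the protocol on it. With probability $2/3-o(1)$ we obtain a solution which, by (ii), falls short of the optimum by at most
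$$N^{-\gamma}\,W\Gamma T^hs^{O(1)}\le W\Gamma N^{-h\zeta}s^{O(1)}\le W\Gamma/8 .$$
Hence at most $W/8$ blocks lose $\Gamma$ or more. In every other block that contains a satisfiable formula, we solve one by (iii).

Now let the formulas be independent, each satisfiable with probability $p$. A block contains a satisfiable formula with probability $1-(1-p)^{1/p}>1/2$. The expected number of formulas solved is at least
$$(2/3-o(1))(W/2-W/8)\ge W/5=pM/5 .$$
Theorem 2 gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

## 3. Extensions

### Other Complete Problems

Parts (g), (i) and (j) of [PY, Theorem 2] give L-reductions from MAX 2SAT or MAX CUT to MAX NOT-ALL-EQUAL 3SAT, MAX DIRECTED CUT and MAX $k$-COLORABLE SUBGRAPH. If parallel edges are allowed, they add only a constant number of variables or nodes. They multiply the error by a constant, which a slight decrease in $\gamma$ absorbs.

Thus, for $0<\gamma\le1/2$, the lower bound of Theorem 3(c) holds for these three problems too, with repeated constraints and under the same assumption. Sampling again matches it.

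### Reductions with Slack

Papadimitriou and Yannakakis left open whether one value of $B$ suffices in their reduction of MAX NP to MAX GSAT($B$). If a reduction may depend on a fixed target accuracy, even MAX 3SAT suffices [CT]. Our bounds show that no such collapse is possible when the extra loss must be polynomially smaller than the optimum.

An *L-reduction with slack* consists of two polynomial-time algorithms and constants $\alpha,\beta,\gamma>0$. The first algorithm maps $I$ to $I'$ with $OPT(I')\le\alpha\,OPT(I)$. The second maps any solution of $I'$ of value $c'$ to a solution of $I$ of value $c$, where
$$|c-OPT(I)|\le\beta\,|c'-OPT(I')|+\beta\,OPT(I)^{1-\gamma}.$$
Without the last term this is an L-reduction.

**THEOREM 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. There is no L-reduction with slack from MAX SAT to MAX 3SAT, or from MAX GSAT($B+1$) to MAX GSAT($B$) for any $B\ge1$. Consequently, no problem of MAX NP is complete for it under L-reductions with slack.*

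*Proof.* Let $B=0$ stand for the target MAX 3SAT. Suppose there is a reduction; we may take $\gamma\le1$. Given an instance of MAX GSAT($B+1$) with at most $N$ clauses, repeat all clauses equally often so that there are between $N/2$ and $N$. Now $OPT(I)=\Theta(N)$, and so $I'$ has $O(N)$ clauses.

Solve $I'$ with error $N^{-\gamma}$ at cost $N^{1+B\gamma}\operatorname{polylog}N$. For $B\ge1$ use Theorem 1(a), and for $B=0$ send all of $I'$. The resulting solution of $I$ has error $O(N^{-\gamma})$. Choose $\gamma'<\gamma$ with $(B+1)\gamma'>B\gamma$. This contradicts Theorem 3(a) for $B+1$ and $\gamma'$.

Finally, a complete problem would L-reduce to some MAX GSAT($B$), while MAX GSAT($B+1$) belongs to MAX NP [PY]. Composing the two reductions gives one that we have just excluded. ∎

## 4. Discussion

The unbounded disjunctions that distinguish MAX NP from MAX SNP have a definite price. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and in the ranges treated above, each literal allowed in a term costs a factor $1/\varepsilon$ per clause. Per variable, the first literal is free: MAX SAT compresses as well as MAX CUT.

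Three restrictions of our lower bounds remain. They require inverse polynomial $\varepsilon$, because the construction loses factors polynomial in $s$. They concern finding a solution, and not merely estimating its value. They also use repeated constraints in cases (b) and (c) in a way that subdivision cannot remove, since that would create too many variables. It would be interesting to know whether MAX CUT on simple graphs can be compressed below $n/\varepsilon^2$.
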